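\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\anc}{anc}
\newcommand{\Gt}{\mathcal{G}^\ast}
\newcommand{\Acc}{A_{c,c'}}
\newcommand{\Rb}{\mathbb{R}}

\title{Deriving the Signatures of Structural Biases\\from a Zero--One Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden confounding and selection both distort the causal mechanisms we observe, but they reach different variables. Nanavati, Vreeken, and Kaltenpoth showed that in analytic models a change in a confounder generically shifts exactly its children, and a change in a selection variable exactly its ancestors, provided each of these shifts occurs for some parameter. Their proof has four cases and cites the theorem that a nonzero analytic function of several variables has a null zero set. In this paper, we give a simpler, self-contained proof. A single use of the Markov property covers both biases. The zero-set theorem gives way to a short pigeonhole argument, for which the identity theorem in one variable suffices. The same proof applies to any number of latent variables of either kind.
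\end{abstract}

\section{Introduction}
Data rarely contains every relevant variable, and it is rarely a fair sample. Two symptoms may be dependent in hospital records because an undiagnosed disease causes both, or because either one is enough to be admitted. Records from several hospitals can help to tell these explanations apart. If the disease becomes more common, the mechanisms of its direct effects appear to change. If the admission rule changes, so do the apparent mechanisms of everything upstream of admission.

The main theorem of \citet[Theorem~4.2]{nanavati} makes this precise for analytic families. Its proof treats confounding and selection separately, and within each, the affected and the unaffected variables. It expresses the affected mechanisms by a mixture integral or by Bayes' rule, evaluates them at a test point, and cites the \emph{zero-set theorem}: a real analytic function on a connected open subset of $\Rb^m$ vanishes identically or has a Lebesgue-null zero set. How much of this is needed?

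In this paper, we show that it is enough to look at the set of parameters at which a variable does \emph{not} shift. This set obeys a zero--one law: it is either null or the whole parameter space. The reason is that a bounded set of positive measure has infinitely many points on some segment from any given point, and on a segment we only deal with functions of one variable. It remains to decide which alternative holds. For the affected variables the hypothesis of the theorem decides this, and for all others the Markov property does. The type of bias never enters, and no shifted mechanism has to be computed.

We state the results in Section~\ref{sec:theory} and prove them in full in Appendix~\ref{sec:proofs}.

\section{Related Work}
The invariance of mechanisms across contexts is a well-established source of causal information \citep{peters,mooij}. \citet{mameche} use dependent shifts to detect confounding, and \citet{nanavati}, whose setting we adopt, extend this to selection. That selection leaves non-ancestors of the selection variables alone is known; \citet[Theorem~1]{armen} prove it for categorical variables. Our Markov step is the one that \citet{nanavati} use for selection. We observe that it covers confounding as well.

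Passing from one good parameter to almost all parameters is the classical way to justify faithfulness. \citet{spirtes} and \citet{meek} do so for linear Gaussian and discrete networks, and \citet{boeken} for conditional exponential families, again by citing the zero-set theorem.

The zero-set theorem itself has several proofs. \citet{mityagin} covers the zero set by hypersurfaces, using partial derivatives of all orders and the implicit function theorem. \citet[Proposition~B.1]{arveson} finds a nonzero directional derivative, restricts to parallel lines, and applies Fubini's theorem. Both rely on the identity theorem in several variables. Proofs by induction on the dimension and by polar coordinates are folklore, so the idea of restricting to lines is not ours. The way we find a suitable line is a variant, with dilations for translations, of the theorem of \citet{kestelman} and \citet{borwein} that a set of reals of positive measure contains a translate of a subsequence of any sequence tending to zero. Our contribution is to apply this directly to the parameters at which two mechanisms agree. The proofs below assume none of these results.

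\section{Preliminaries}
In this section, we recall the model of \citet{nanavati} and state the two textbook facts that we use besides basic measure theory.

\subsection{Problem Setting}
Let $\Gt$ be a finite DAG over $V=X\cup Z\cup S$. The variables in $X$ are observed. The latent confounders in $Z$ are sources, and the latent selection variables in $S$ are sinks with observed parents. Children and ancestors in $\Gt$ are denoted by $\ch$ and $\anc$. The parents of $X_i$ are $\pa_i^\ast$, of which $\pa_i=\pa_i^\ast\cap X$ are observed.

Each context $c$ and parameter $\theta\in\Theta$ determine a distribution $P^c_\theta$ over $V$ that is Markov with respect to $\Gt$. We use only the \emph{local Markov property} \citep{lauritzen}: given its parents, a variable is independent of its non-descendants. A sample is kept when $R=1$, where $R=R(S)$ is a function of the selection variables and $P^c_\theta(R=1)>0$. If $S$ is empty, $R$ is the constant $1$.

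\subsection{Mechanism Shifts in Analytic Families}
The \emph{intrinsic} mechanism of $X_i$ is $P^c_\theta(X_i\mid\pa_i^\ast)$, and its \emph{observed} mechanism is $P^c_\theta(X_i\mid\pa_i,R=1)$. We write $q_i^c(y,\theta)$ for the conditional density of the latter, where $y$ is a value of $(X_i,\pa_i)$. The \emph{observed affected set} $\Acc(\theta)$ consists of the $X_i$ whose observed mechanisms differ between $c$ and $c'$.

\begin{assumption}[Analytic Family]\label{as:analytic}
The set $\Theta\subseteq\Rb^m$ is open and connected. For each $i$, the observed distributions of $(X_i,\pa_i)$ have densities with respect to a measure $\mu_i$, with a support $Y_i$ common to all contexts and parameters, and $q_i^c(y,\cdot)$ is real analytic on $\Theta$ for all $c$ and all $y\in Y_i$.
\end{assumption}

\citet{nanavati} assume analyticity of all joint, marginal, and conditional densities. Like them, we apply it to the $q_i^c$. As usual, two mechanisms are equal when their densities agree almost everywhere, so
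\begin{equation}\label{eq:noshift}
X_i\notin\Acc(\theta)\iff q_i^c(y,\theta)=q_i^{c'}(y,\theta)\ \text{ for $\mu_i$-almost every }y\in Y_i\,.
\end{equation}
From analysis we need the \emph{identity theorem in one variable} \citep[Section~1.2]{krantz}: if a function is real analytic on an open interval containing $[0,1]$ and has infinitely many zeros in $[0,1]$, it is identically zero. We write $\lambda$ for Lebesgue measure on $\Rb^m$.

\section{Theory}\label{sec:theory}
In this section we first isolate the analytic content of the theorem, and then state the theorem in a form that has no cases.

\subsection{Parameters at Which a Mechanism Does Not Shift}
A small model shows where the difficulty lies.

\begin{example}\label{ex:zeroset}
Let $g\not\equiv0$ be real analytic on $\Theta$, and let
\[
X_1=Z+\epsilon_1,\qquad X_2=Z+\epsilon_2,
\]
where $Z,\epsilon_1,\epsilon_2$ are independent Gaussians of variance one. All three are centered, except that $Z$ has mean $g(\theta)$ in context $c'$. Every density in this model is positive and analytic in $\theta$. The observed mechanism of either variable is $\mathcal N(0,2)$ in $c$ and $\mathcal N(g(\theta),2)$ in $c'$. Hence $\Acc(\theta)=\ch(Z)$ exactly when $g(\theta)\ne0$.
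\end{example}

The theorem of \citet{nanavati} thus contains the zero-set theorem as a special case, and a self-contained proof must establish both. The following lemma does this work.

\begin{restatable}[Zero--One Law]{lemma}{zeroone}\label{lem:zeroone}
Let $\Theta\subseteq\Rb^m$ be open and connected, let $(Y,\mu)$ be a measure space, and let $f(y,\cdot)$ be a real analytic function on $\Theta$ for each $y\in Y$. Then
\[
N=\{\theta\in\Theta: f(y,\theta)=0\text{ for $\mu$-almost every }y\}
\]
is closed in $\Theta$, and either $N=\Theta$ or $\lambda(N)=0$.
\end{restatable}

The lemma speaks about \eqref{eq:noshift} directly, which saves the choice of a test point $y$. It also saves an argument that this choice would require. A difference at one point certifies a shift if the variables are discrete or the densities are continuous in $y$, but not in general. In Example~\ref{ex:zeroset}, redefining $q_1^{c'}(0,\theta):=1$ changes no distribution and preserves analyticity, yet it makes the densities differ at $y=0$ even where $g(\theta)=0$.

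\subsection{One Signature for Both Biases}
The latent variables can reach an observed mechanism only through a latent parent or a selected descendant. Collecting these variables in one set removes the need to distinguish the biases.

\begin{restatable}[Generic Signature of Latent Mechanism Shifts]{theorem}{signature}\label{thm:main}
Let Assumption~\ref{as:analytic} hold, and put
\[
A=X\cap\bigl(\ch(Z)\cup\anc(S)\bigr)\,.
\]
Let $c,c'$ be contexts that differ only in the intrinsic mechanisms of latent variables. Suppose that each $X_i\in A$ belongs to $\Acc(\theta)$ for at least one $\theta\in\Theta$, which may depend on $i$. Then $\Acc(\theta)=A$ for every $\theta$ outside a Lebesgue-null set that is closed in $\Theta$.
\end{restatable}

If $|Z\cup S|=1$, then $A=\ch(Z)$ for a confounder and $A=\anc(S)$ for a selection variable. This is Theorem~4.2 of \citet{nanavati} at full strength.

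\section{Discussion \& Conclusion}
We revisited the generic signatures of confounding and selection, and derived them from one conditional independence and one pigeonhole argument. The case distinction between the biases, the mixture integral, Bayes' rule, and the test point all disappear. So does the appeal to the zero-set theorem, which is Lemma~\ref{lem:zeroone} for a point mass $\mu$. The proof of the lemma uses no derivatives, no implicit function theorem, no product or polar integration, and no induction on the dimension. At no extra cost, we can allow several latent variables, and we find that the parameters with the correct signature form a dense open set.

\paragraph{Limitations}
Like the original theorem, ours assumes that every variable in $A$ shifts for some parameter. This has to be checked for the family at hand, and with several latent variables it can fail when only some of them change. The conclusion is also qualitative. It gives no bound on the size of the shifts or on the number of samples needed to detect them.

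\appendix
\section{Proofs}\label{sec:proofs}

\subsubsection*{Proof of Lemma~\ref{lem:zeroone}}
\zeroone*

\begin{proof}
A countable union of null sets is null, so
\begin{equation}\label{eq:countable}
\text{given countably many points of $N$, for almost every $y$ the function $f(y,\cdot)$ vanishes at all of them.}
\end{equation}
Applied to a convergent sequence, this and continuity show that $N$ is closed in $\Theta$, and hence measurable.

We claim that a closed ball $B\subseteq\Theta$ lies in $N$ whenever $K=N\cap B$ has positive measure. Take any point of $B$ and make it the origin. The dilates $K_n=\frac{n+1}{n}K$, $n\ge1$, lie in one bounded set and have measure at least $\lambda(K)$, so
\[
\lambda\Bigl(\bigcap_{k}\bigcup_{n\ge k}K_n\Bigr)=\lim_{k\to\infty}\lambda\Bigl(\bigcup_{n\ge k}K_n\Bigr)\ge\lambda(K)>0\,.
\]
Hence some $v$ satisfies $\frac{n}{n+1}v\in K$ for infinitely many $n$. Being closed and convex, $B$ contains $v$ and the segment from $0$ to $v$. By \eqref{eq:countable}, for almost every $y$ the analytic function $t\mapsto f(y,tv)$ has infinitely many zeros in $[0,1]$, and so it vanishes at $t=0$. Thus the chosen point lies in $N$, which proves the claim.

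Now let $U$ be the set of points of $\Theta$ all of whose open neighborhoods meet $N$ in positive measure. By its definition, $U$ is closed in $\Theta$. By the claim, $U$ is the interior of $N$, so it is also open. As $\Theta$ is connected, either $U=\Theta$, and then $N=\Theta$, or $U$ is empty. In the latter case $\Theta$ is covered by open sets that meet $N$ in null sets. Countably many of them suffice, so $\lambda(N)=0$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
\signature*

\begin{proof}
If $X_i\notin A$, then all parents of $X_i$ are observed and $R$ is a function of its non-descendants. The local Markov property gives, for every $\theta$,
\[
P^e_\theta(X_i\mid\pa_i,R=1)=P^e_\theta(X_i\mid\pa_i^\ast)\,,\qquad e\in\{c,c'\}\,.
\]
The right-hand side is the same in both contexts, so $X_i\notin\Acc(\theta)$.

If $X_i\in A$, then $N_i=\{\theta:X_i\notin\Acc(\theta)\}$ is not all of $\Theta$, by hypothesis. By \eqref{eq:noshift} and Lemma~\ref{lem:zeroone} with $f=q_i^c-q_i^{c'}$, it is null and closed in $\Theta$. Outside the union of these finitely many sets, $\Acc(\theta)=A$.
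\end{proof}

\end{document}
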